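# A Short Proof of Double Robustness for Targeted-Federated Estimation of Heterogeneous Treatment Effects: An Exact Condition and a Counterexample

Claude

*Autonomous unpublished manuscript*

**Abstract.** Combining evidence across institutions can sharpen estimates of effect modification, provided that the combined estimator tolerates misspecified nuisance models. Zhao, Falvey, Shi, Chinchilli and Chen (2025) proposed a targeted-federated estimator for this purpose. Their main theorem states that it is consistent and asymptotically normal if either (i) the outcome regressions or (ii) the propensity scores and density ratios are correct. We give an elementary argument made of one expectation identity, one contraction and one first-order expansion. It proves case (i) as stated, together with existence and uniqueness of the estimator. Case (ii) is false as printed, and we give a counterexample. In that case the argument shows that consistency holds exactly when a weighted discrepancy between the sites' limiting outcome regressions vanishes, as it does when those limits agree. After a one-term change to the estimator, the same argument proves both cases with no added modeling assumption.

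**Keywords:** Covariate shift; Double robustness; Estimating equations; Federated learning.

## 1 INTRODUCTION

Treatment decisions are made for particular patients, and an average effect can be a poor guide for any one of them. Studying heterogeneity of treatment effects (HTEs) often takes more data than a single institution holds, while privacy rules may prevent institutions from pooling records. Federated methods meet this need by exchanging summaries.

The statistical basis for many such methods is double robustness. An outcome regression (OR) is combined with a propensity score (PS) so that only one of them must be correct (Bang and Robins, 2005). Xiong et al. (2023) developed federated estimators for the combined population. Han et al. (2025) and Han, Shen and Zubizarreta (2023) studied average effects in a chosen target population, correcting covariate shift with density ratio models (Qin, 1998). Zhao et al. (2025) extended the targeted approach to HTEs through a working structural model. Their main result, Theorem 2, asserts double robustness and asymptotic normality under the regularity conditions of van der Vaart (1998).

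The usual route through that general theory has two stages. Consistency comes from uniform convergence over the parameter space and a well-separated population root (van der Vaart, 1998, Theorem 5.9). Normality then comes from expanding the joint system for all parameters, using empirical process bounds or second derivatives (Theorems 5.21 and 5.41).

Our proof is simpler in two ways. First, the derivative of the estimating function in the structural parameter involves no nuisance estimates, weights or source data. A single contraction on a shrinking ball therefore gives existence, consistency and the linear expansion together. We use only dominated convergence, the law of large numbers, the central limit theorem and the contraction principle. Second, both robustness conditions lead to the same expectation identity, so they can be treated together, one site at a time.

That identity also exposes a missing hypothesis. The estimator imputes with the target's OR but forms residuals with each source's OR. Under misspecification these fits can have different limits, which do not cancel. Han et al. (2025, Remark 5) warned of this mechanism for average effects. We turn it into a necessary and sufficient condition for the HTE estimator.

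The individual tools are classical. Lemma 1 is a version of Lemma 4.3 of Newey and McFadden (1994), and the nuisance expansion follows their treatment of two-step estimators. Jacod and Sørensen (2018, Theorem 2.5) construct roots by contraction, and Foutz (1977) used the related inverse function theorem. Hjort and Pollard (1993) obtain consistency and normality in one argument for convex criteria. Our contribution is the short reduction, the exact condition and the counterexample.

Section 2 gives the setting and results, Section 3 the counterexample, and Section 4 the limitations. All proofs of the general results are in the Supplementary Material at the end of this paper.

## 2 METHODOLOGY

### 2.1 Basic setup

Sites are indexed by $m\in\{1,\dots,K+1\}$, with $K$ fixed and site 1 the target. Site $m$ holds $n_m$ independent copies of $O=(Y,A,X)$, consisting of an integrable outcome, a binary treatment and covariates. The sites are independent, and limits are taken as $n=\min_m n_m\to\infty$.

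Write $E_m$ for expectation at site $m$, $\hat E_m$ for its sample average and $f_m$ for its covariate density. Set
$$
\mu_m(a,X)=E_m(Y\mid A=a,X),\qquad e_m(a,X)=\Pr{}_m(A=a\mid X).
$$
The symbol $|\cdot|$ denotes the Euclidean or operator norm. We keep the assumptions of Zhao et al. and their numbering.

**Assumptions 1 and 2** (No interference and consistency). Each subject has potential outcomes $Y(0),Y(1)$ unaffected by other subjects' treatments, and $Y=Y(A)$.

**Assumptions 3 and 5** (Positivity). At the target and at each source, respectively, $0<e_m(1,X)<1$ almost surely.

**Assumptions 4 and 6** (Ignorability). At the target and at each source, respectively, $Y(a)$ is independent of $A$ given $X$.

**Assumption 7** (Covariate overlap). Every $f_m$ is positive almost everywhere on $\{f_1>0\}$.

**Assumption 8** (Mean exchangeability). Every $\mu_m$ equals $\mu_1$ almost everywhere on $\{f_1>0\}$.

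### 2.2 The estimand of the working structural model

Let $h$ be the inverse link, and let $\eta_a=\eta(\tilde X,a)$ be a known vector built from the treatment level and effect modifiers $\tilde X\subset X$. The estimand $\beta_0$ solves
$$
E_1\sum_{a=0}^1\eta_a\{Y(a)-h(\eta_a^\top\beta_0)\}=0. \tag{1}
$$
The structural model need not be correct.

### 2.3 Estimation and large-sample properties

#### 2.3.1 The targeted-federated estimator

Site $m$ fits an OR model $g_m(a,X;\psi_m)$, a PS model $\pi_m(a,X;\gamma_m)$ and a density ratio model $\rho_m(X;\alpha_m)$, with $\rho_1\equiv1$. Collect all their parameters in $\theta$, with estimate $\hat\theta$ and limit $\theta^*$. A star on a model denotes evaluation at $\theta^*$. Define the following functions of one observation:
$$
\begin{aligned}
p_m(\theta)&=\eta_A\,\frac{\rho_m(X;\alpha_m)}{\pi_m(A,X;\gamma_m)}\{Y-g_m(A,X;\psi_m)\},\\
q_m(\theta)&=\sum_a\eta_a\{g_m(a,X;\psi_m)-h(\eta_a^\top\beta_0)\},\\
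j(\beta)&=\sum_a\eta_a\eta_a^\top h'(\eta_a^\top\beta).
\end{aligned}
$$
Take weights $w_m\ge0$ summing to one. The default is $w_m\propto n_m$, but we allow data-dependent weights. The estimator $\hat\beta_F$ of Zhao et al. solves
$$
U(\beta):=\sum_m w_m\hat E_m\,p_m(\hat\theta)+\hat E_1\sum_a\eta_a\{g_1(a,X;\hat\psi_1)-h(\eta_a^\top\beta)\}=0. \tag{2}
$$

The two robustness conditions at site $m$, required almost surely there for $a=0,1$, are

- **(i)** $g_m^*=\mu_m$;
- **(ii)** $\pi_m^*=e_m$ and $\rho_m^*=f_1/f_m$.

Theorem 2 of Zhao et al. asserts consistency if (i) holds at every site or (ii) holds at every site. It also asserts asymptotic normality when the nuisance fits are parametric.

#### 2.3.2 Regularity conditions and the main theorem

The original statement does not list its regularity conditions, so we specify standard ones. Call $u(O,t)$ *regular at* $t^*$ if, on a fixed ball about $t^*$, it is almost surely continuous in $t$ and bounded in norm by an integrable function of $O$. Conditions on $p_m$ refer to site $m$, and conditions on $q_m$ and $j$ refer to the target. For consistency we assume:

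**(C1)** The function $h$ is strictly monotone and continuously differentiable, $E_1|\eta_aY(a)|<\infty$, $j$ is regular at $\beta_0$, and $J=E_1j(\beta_0)$ is nonsingular.

**(C2)** We have $\hat\theta\to_p\theta^*$, and $q_1$ and all $p_m$ are regular at $\theta^*$.

For the identity, log and logit links, nonsingularity of $J$ says only that the structural regressors are not collinear in the target population. For normality we add:

**(C3)** Each $u\in\{q_1,p_1,\dots,p_{K+1}\}$ is square integrable at $\theta^*$ and almost surely has a derivative $\dot u$ there. Near $\theta^*$, $|u(\theta)-u(\theta^*)|\le L|\theta-\theta^*|$ for an integrable $L=L(O)$.

**(C4)** There are functions $\phi_m$, with mean zero and finite variance at site $m$, such that
$$
\hat\theta-\theta^*=\sum_m\hat E_m\phi_m+o_p(n^{-1/2}).
$$
Also $n/n_m\to c_m$ and $w_m\to_p w_m^*$ for constants $c_m,w_m^*$.

The expansion in (C4) expresses parametric nuisance estimation. Section S4 verifies it for likelihood and moment-matching fits.

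Define the OR discrepancies
$$
b_m=E_1\sum_a\eta_a\{g_1^*(a,X)-g_m^*(a,X)\},\qquad \Delta=\sum_m w_mb_m. \tag{3}
$$

**Theorem 1.** *Suppose that Assumptions 1 to 8, (C1) and (C2) hold, and that each site satisfies (i) or (ii). Different sites may satisfy different conditions.*

*(a) Equation (2) has a solution consistent for $\beta_0$ if and only if $\Delta=o_p(1)$. In that case, with probability tending to one, this solution $\hat\beta_F$ is the only one.*

*(b) If (C3) and (C4) hold and $\Delta=o_p(n^{-1/2})$, then*
$$
\sqrt n(\hat\beta_F-\beta_0)\to_d N(0,J^{-1}\Sigma J^{-1}),\qquad \Sigma=\sum_m c_m\operatorname{Var}_m(\xi_m),
$$
*where*
$$
\xi_m=w_m^*p_m(\theta^*)+I(m=1)q_1(\theta^*)+D\phi_m,\qquad D=\sum_m w_m^*E_m\dot p_m+E_1\dot q_1 .
$$

*(c) Let $\beta^\dagger$ be any point at which the regularity conditions hold in place of $\beta_0$, and put*
$$
\Delta^\dagger=E_1\sum_a\eta_a\{h(\eta_a^\top\beta^\dagger)-h(\eta_a^\top\beta_0)\}.
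$$
*Then (a) and (b) hold with $\beta^\dagger$ in place of $\beta_0$ and $\Delta-\Delta^\dagger$ in place of $\Delta$.*

Part (c) gives the limit and the normal approximation when the estimator is inconsistent. The double robustness statement takes the following form.

**Corollary 1.** *Under Assumptions 1 to 8, (C1) and (C2), suppose that either*

- *(i) holds at every site, or*
- *(ii) holds at every site and all $g_m^*$ agree almost surely on the target population.*

*Then $\Delta=0$ for every choice of weights. Hence $\hat\beta_F$ is consistent, and under (C3) and (C4) it is asymptotically normal about $\beta_0$.*

Taking $K=0$ gives the target-only result of Zhao et al., their Theorem 1.

### 2.4 Method extension

The discrepancy disappears if each residual is paired with the OR that produced it. Let each source return $\hat\psi_m$ along with its residual average, which takes no extra round of communication. Define $\tilde\beta_F$ by making one replacement in the imputation term of (2):
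$$
g_1(a,X;\hat\psi_1)\quad\longrightarrow\quad\sum_m w_m\,g_m(a,X;\hat\psi_m). \tag{4}
$$
Han, Shen and Zubizarreta (2023) use this kind of pairing for average effects. Han et al. (2025) obtain the cancellation by sending the target's OR to the sources instead.

**Theorem 2.** *Suppose that Assumptions 1 to 8, (C1) and (C2) hold, with the regularity conditions on $q_1$ imposed throughout on every $q_m$. If each site satisfies (i) or (ii), then $\tilde\beta_F$ exists uniquely with probability tending to one and is consistent. Under (C3) and (C4), it has the normal limit in Theorem 1(b), with $q_1$ replaced by $\sum_m w_m^*q_m$.*

## 3 A COUNTEREXAMPLE

**Data-generating mechanism.** Take two sites of equal size, so that $w_1=w_2=1/2$. At each site let $A,X_1,X_2$ be independent binary variables, with $A$ and $X_1$ each having mean $1/2$. Let $X_2$ have mean $3/4$ at the target and $1/4$ at the source. At both sites, given $(A,X)$, let $Y(a)$ be Bernoulli with mean
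$$
\tfrac12+\tfrac18\,aX_1(4X_2-3).
$$
With $Y=Y(A)$, Assumptions 1 to 8 hold. Use the logit link and $\eta_a=(1,a,X_1,aX_1)^\top$. Since $E_1\{Y(a)\mid X_1\}=1/2$, we have $\beta_0=0$.

**Nuisance models.** Fit a constant PS at each site by maximum likelihood. Fit $\rho_2=\exp(\alpha_{20}+\alpha_{21}X_2)$ by matching the target sample mean of $(1,X_2)$. The true density ratio is $3^{2X_2-1}$, so (ii) holds at both sites.

At each site, fit the OR by logistic regression on $(1,A,X_1,AX_1)$, omitting $X_2$. The fitted values are the four cell means of $Y$, so
$$
g_1^*=\tfrac12,\qquad g_2^*=\tfrac12-\tfrac14aX_1 .
$$
The data take finitely many values. Every nuisance estimate is a smooth function of the empirical cell proportions near their limits. Hence (C1) to (C4) hold.

**Results.** Equation (3) gives $\Delta=\tfrac1{16}(1,1,1,1)^\top\neq0$, so $\hat\beta_F$ is inconsistent by Theorem 1(a). The point $\beta^\dagger=(0,0,0,\log(5/3))^\top$ satisfies $h(\eta_a^\top\beta^\dagger)=1/2+aX_1/8$, and hence $\Delta^\dagger=\Delta$. By part (c),
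$$
\hat\beta_F\to_p\bigl(0,0,0,\log(5/3)\bigr)^\top .
$$

The error can also be seen directly in the cell $a=X_1=1$. The imputed mean tends to $1/2$, the mean target residual to $0$, and the reweighted mean source residual to $1/2-1/4$. The fitted mean therefore tends to $1/2+(1/2)(1/4)=5/8$ instead of $1/2$. The estimator finds effect modification by $X_1$ where there is none, although all PS and density ratio models are correct.

## 4 DISCUSSION

When each site satisfies (i) or (ii), consistency of the targeted-federated estimator is decided by the single vector $\Delta$. It vanishes when all ORs are correct or share a limit. Correct PS and density ratio models alone do not make it vanish, but replacement (4) removes it. The small simulation biases reported by Zhao et al. do not conflict with this finding, since $\Delta$ can be small in a given design.

Zhao et al. defer their technical details to a supplement that was not available to us. Our comparison of proofs is therefore with the general theory they invoke, and our counterexample concerns the estimator and theorem in their main text. If the supplement assumes a common OR limit, Corollary 1 is their theorem under that reading. We have not treated a growing number of sites or their bootstrap selection procedure.

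## SUPPLEMENTARY MATERIAL

### S1 Averages near a fixed parameter

**Lemma 1.** *If $u$ is regular at $t^*$ under $E_m$ and $0\le r=o_p(1)$, then*
$$
\sup_{|t-t^*|\le r}\bigl|\hat E_mu(t)-E_mu(t^*)\bigr|=o_p(1).
$$

*Proof.* For small $\delta>0$, let $\omega_\delta=\sup_{|t-t^*|\le\delta}|u(t)-u(t^*)|$. With probability tending to one, $r\le\delta$, and then the supremum in the lemma is at most
$$
\hat E_m\omega_\delta+|(\hat E_m-E_m)u(t^*)|=E_m\omega_\delta+o_p(1).
$$
By dominated convergence, $E_m\omega_\delta\to0$ as $\delta\downarrow0$. ∎

### S2 Proof of Theorem 1 and Corollary 1

**Step 1: One identity.** Assumptions 2 to 4 give $E_1\{Y(a)\mid X\}=\mu_1(a,X)$. Hence (1) yields
$$
E_1q_1(\theta^*)=E_1\sum_a\eta_a(g_1^*-\mu_1). \tag{5}
$$
At each site,
$$
E_mp_m(\theta^*)=E_m\sum_a\eta_a\,\rho_m^*\frac{e_m}{\pi_m^*}(\mu_m-g_m^*)=E_1\sum_a\eta_a(\mu_1-g_m^*). \tag{6}
$$
The first equality is iterated expectation. The second uses Assumptions 7 and 8. Under (i) both sides are zero, because $g_m^*=\mu_m$ at site $m$ and so $g_m^*=\mu_1$ on the target. Under (ii) the ratio $e_m/\pi_m^*$ is one, and $\rho_m^*$ converts $E_m$ into $E_1$, under which $\mu_m=\mu_1$.

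Adding (5) and (6) gives
$$
E_mp_m(\theta^*)+E_1q_1(\theta^*)=b_m. \tag{7}
$$
Put $Z_m=\hat E_mp_m(\hat\theta)+\hat E_1q_1(\hat\theta)$. Lemma 1 with $r=|\hat\theta-\theta^*|$ gives $Z_m=b_m+o_p(1)$. Since the weights are nonnegative and sum to one,
$$
U(\beta_0)=\sum_mw_mZ_m=\Delta+o_p(1). \tag{8}
$$

**Step 2: One contraction.** The derivative of $U$ is $-\hat E_1j(\beta)$. Suppose that $\Delta=o_p(1)$, so that $d=J^{-1}U(\beta_0)=o_p(1)$. Consider the map $\Phi(\beta)=\beta+J^{-1}U(\beta)$ on the ball $B=\{\beta:|\beta-\beta_0|\le2|d|\}$. By Lemma 1, it is Lipschitz there with constant
$$
\varepsilon=\sup_{\beta\in B}\bigl|I-J^{-1}\hat E_1j(\beta)\bigr|=o_p(1).
$$
Since $\Phi(\beta_0)=\beta_0+d$, we have $|\Phi(\beta)-\beta_0-d|\le2\varepsilon|d|$ on $B$. On the event $\varepsilon\le1/2$, whose probability tends to one, $\Phi$ is therefore a contraction of $B$ into itself. Its fixed point $\hat\beta_F$ solves (2) and satisfies
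$$
|\hat\beta_F-\beta_0-d|\le2\varepsilon|d|. \tag{9}
$$
This proves existence and consistency.

On the same event, any root $\beta$ satisfies
$$
0=(\beta-\hat\beta_F)^\top\{U(\hat\beta_F)-U(\beta)\}
=\hat E_1\sum_a(\eta_a^\top\beta-\eta_a^\top\hat\beta_F)\{h(\eta_a^\top\beta)-h(\eta_a^\top\hat\beta_F)\}.
$$
Strict monotonicity of $h$ forces $\eta_a^\top(\beta-\hat\beta_F)=0$ for both $a$ and every target subject. Thus $\hat E_1j(\beta_0)(\beta-\hat\beta_F)=0$. The matrix is invertible because $\varepsilon<1$, so $\beta=\hat\beta_F$.

Conversely, suppose that a root $\hat\beta$ is consistent. By Lemma 1 the derivative of $U$ is uniformly $O_p(1)$ between $\beta_0$ and $\hat\beta$. Hence $U(\beta_0)=U(\beta_0)-U(\hat\beta)=o_p(1)$, and (8) gives $\Delta=o_p(1)$. This proves (a).

**Step 3: One expansion.** For each $u$ in (C3), define
$$
v(\theta)=\frac{u(\theta)-u(\theta^*)-\dot u\,(\theta-\theta^*)}{|\theta-\theta^*|},\qquad v(\theta^*)=0 .
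$$
Near $\theta^*$ this function is continuous and bounded by $2L$, since $|\dot u|\le L$. By Lemma 1, its sample average at $\hat\theta$ is $o_p(1)$. The sample average of $\dot u$ converges to its mean, and $\hat\theta-\theta^*=O_p(n^{-1/2})$. Therefore, by (7),
$$
\begin{aligned}
Z_m-b_m={}&(\hat E_m-E_m)p_m(\theta^*)+(\hat E_1-E_1)q_1(\theta^*)\\
&+(E_m\dot p_m+E_1\dot q_1)(\hat\theta-\theta^*)+o_p(n^{-1/2}).
\end{aligned}
$$
Every term on the right is $O_p(n^{-1/2})$. Multiply by $w_m=w_m^*+o_p(1)$, sum over $m$ and insert (C4):
$$
U(\beta_0)-\Delta=\sum_m(\hat E_m-E_m)\xi_m+o_p(n^{-1/2}).
$$
If $\Delta=o_p(n^{-1/2})$, the central limit theorem at the independent sites gives $\sqrt n\,d\to_dN(0,J^{-1}\Sigma J^{-1})$. Now (9) proves (b).

For (c), replacing $\beta_0$ by $\beta^\dagger$ in $q_1$ subtracts $\Delta^\dagger$ from the right side of (7). Nothing after (7) uses the definition of $\beta_0$, so the argument applies with $b_m-\Delta^\dagger$ in place of $b_m$.

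Finally, in either case of Corollary 1 all $g_m^*$ agree on the target. Under (i) they all equal $\mu_1$ there, as shown in Step 1. Hence every $b_m$ is zero. ∎

### S3 Proof of Theorem 2

After replacement (4), the estimating function has the same derivative in $\beta$, and its value at $\beta_0$ is
$$
\sum_mw_m\{\hat E_mp_m(\hat\theta)+\hat E_1q_m(\hat\theta)\}.
$$
As in (5), $E_1q_m(\theta^*)=E_1\sum_a\eta_a(g_m^*-\mu_1)$, which cancels (6). The argument from (7) onward thus applies with $q_m$ in place of $q_1$ in $Z_m$ and with zero in place of $b_m$. ∎

### S4 Parametric nuisance fits

Likelihood scores and moment-matching equations for the density ratios can be written together as $\sum_m\hat E_ms_m(\hat\theta)=0$. Assume the usual conditions:

- $\hat\theta\to_p\theta^*$ and $\sum_mE_ms_m(\theta^*)=0$;
- each $s_m(\theta^*)$ is square integrable, and each derivative $\dot s_m(\theta)$ is regular at $\theta^*$;
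- $S=\sum_mE_m\dot s_m(\theta^*)$ is nonsingular.

Integrating the derivative along the segment from $\theta^*$ to $\hat\theta$ and applying Lemma 1 gives
$$
0=\sum_m(\hat E_m-E_m)s_m(\theta^*)+\{S+o_p(1)\}(\hat\theta-\theta^*).
$$
The sum is $O_p(n^{-1/2})$. Solving for $\hat\theta-\theta^*$ gives the expansion in (C4), with $\phi_m=-S^{-1}\{s_m(\theta^*)-E_ms_m(\theta^*)\}$. None of the nuisance models needs to be correct for this. ∎
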